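\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Sharp inequalities between the Shapley value and the energy of a vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The graph energy game has two natural solutions, the vertex energy and the Shapley value, and Arizmendi and Arizmendi asked for inequalities between them. We prove that if a set of vertices receives a fraction $a$ of the energy under the first and a fraction $b$ under the second, then $c\,a^{5/3}\le b\le 4a^{1/2}$, where $c>0$ is an absolute constant. Both exponents are optimal. We obtain inequalities of the same kind for the Schatten $p$-energy whenever $p\geq1$ is not an even integer. The exponent in the lower bound is optimal for all such $p$, and the exponent in the upper bound is optimal when $p<4$.
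\end{abstract}

\maketitle

\section{Introduction}

This paper compares two ways of dividing the energy of a graph among its vertices. One comes from spectral theory and the other from cooperative game theory.

Let $G=(V,E)$ be a graph with adjacency matrix $A$. Gutman's energy of $G$ is $\Tr|A|$, see \cite{Gut,LSG}. More generally, for $p\geq 1$ the $p$-energy is $\mathcal E_p(G)=\Tr|A|^p$. In the $p$-energy game of Arizmendi and Arizmendi \cite{AA}, the players are the vertices and a coalition is worth the $p$-energy of the subgraph it induces. They showed that the diagonal of $|A|^p$, which for $p=1$ is the vertex energy of \cite{AJ,AFJ}, lies in the core of this game. They also showed that it equals the Shapley value for $p=2$ and may differ from it for $p=1$. In \cite[Section 6]{AA} they asked for inequalities between the two payoffs.

The difficulty is that the vertex energy is computed from the whole graph, while the Shapley value averages over all induced subgraphs, and the energy of a vertex may go up or down when other vertices are deleted \cite{AFJ,AS}. The effect of deletion on the \emph{total} energy has been bounded by Espinal and Rada \cite{ER} and by Ye \cite{Ye}. We know of no general comparison of the two payoffs in the literature for $p\neq2$.

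Suppose that a coalition receives a fraction $a$ of $\mathcal E_p(G)$ under the vertex energy and a fraction $b$ under the Shapley value. For $p=1$ we prove that
\begin{equation}\label{intro1}
c\,a^{5/3}\le b\le 4\,a^{1/2},
\end{equation}
with $c>0$ independent of the graph. Both bounds are attained up to constant factors with $a$ arbitrarily small. Thus the two payoffs always agree on which coalitions are negligible, although the ratio $b/a$ can be arbitrarily large or arbitrarily small.

Now let $p\geq1$ be any real number which is not an even integer. Write $p=2k+q$ with $k$ an integer and $0<q<2$, and put
\begin{equation}\label{exponents}
\delta_p=\min\Big\{\frac{q(2-q)}{2p},\ \frac{2q}{2p+q(p+2)}\Big\},\qquad
\alpha_p=\frac1{1-\delta_p},\qquad \beta_p=\min\Big\{\frac p2,\frac2p\Big\}.
\end{equation}
Our main result, Theorem \ref{main}, is that
$$c_p\,a^{\alpha_p}\le b\le C_p\,a^{\beta_p}.$$
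The exponent $\alpha_p$ is optimal for every such $p$, and $\beta_p$ is optimal when $p<4$. The formula for $\alpha_p$ changes once between any two consecutive even integers. For instance, $\alpha_p=(p+4)/(p+2)$ for $1\le p\le\sqrt5-1$, while $\alpha_p=2/p$ for $\sqrt5-1\le p<2$. For non-even $p>4$ we show that $\beta_p$ is optimal among signed graphs, but we do not determine the best upper exponent for ordinary graphs. For even $p$ the two payoffs are within a constant factor of each other.

The exponent $5/3$ arises as follows. If a random fraction $s$ of the vertices is deleted, a coalition keeps on average a constant part of its share of vertex energy, up to an error of order $s^{3/2}$. A share $a$ therefore survives for $s$ up to about $a^{2/3}$, and the Shapley value integrates over $s$.

Section 2 collects notation, matrix inequalities and the facts about the Shapley value that we need. Section 3 states the main theorem and proves its inequalities. Section 4 gives bounds for individual vertices. Section 5 constructs the graphs which prove optimality, and Section 6 lists what remains open.

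\section{Preliminaries}

\subsection{Schatten energy and vertex energy}

Graphs are finite and simple, and $G=(V,E)$ has at least one edge. The number $p\geq1$ is fixed. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $p$, and $x\asymp y$ if $x\lesssim y\lesssim x$. When $p$ is not an even integer, $k$ and $q$ are as in \eqref{exponents} and $\theta=q/2\in(0,1)$.

We denote by $\|X\|_r$ the Schatten $r$-norm of a matrix, by $|z|$ the Euclidean norm of a vector, and by $\one_v$ the standard basis vectors. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. For $S\subset V$, let $P_S$ be the projection onto the coordinates in $S$, and let $A_S=P_SAP_S$.

\begin{defi}
The $p$-energy of the vertex $v$ in the subgraph induced by $S$ is $e_S(v)=(|A_S|^p)_{vv}$. It vanishes if $v\notin S$. We write $e_S(T)=\sum_{v\in T}e_S(v)$ and $e=e_V$.
\end{defi}

\subsection{Matrix inequalities}

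Besides H\"older's inequality for Schatten norms, we use the following known facts.

\begin{prop}[Jensen's trace inequality]\label{jensen}
Let $X$ be symmetric, $P$ an orthogonal projection, and $f$ a convex function on an interval containing $0$ and the spectrum of $X$, with $f(0)=0$. Then $\Tr f(PXP)\le\Tr Pf(X)$. For concave $f$ the inequality is reversed.
\end{prop}

\begin{prop}\label{facts}
Let $X,Y\geq0$, let $P$ be an orthogonal projection, and let $0<\theta<1$.
\begin{enumerate}
\item If $X\le Y$, then $X^\theta\le Y^\theta$. This also holds for bounded operators on a Hilbert space.
\item $PX^\theta P\le(PXP)^\theta$.
\item $\|(X+Y)^\theta-X^\theta\|_r\le\|Y^\theta\|_r$ for $r\geq1$.
\item If $r,r'\in[1,\infty]$ and $\frac{1-\theta}{r}+\frac\theta{r'}=\frac12$, then $\|X^\theta Z\|_2\le\|Z\|_r^{1-\theta}\|XZ\|_{r'}^\theta$ for every matrix $Z$.
\item If $X_{vv}>0$, then $(X_{vv})^{2-\theta}\,((X^2)_{vv})^{\theta-1}\le(X^\theta)_{vv}\le(X_{vv})^\theta$.
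\end{enumerate}
\end{prop}

Part (1) is the L\"owner--Heinz theorem and (2) is Hansen's inequality \cite{Han}. Part (3) is the Birman--Koplienko--Solomyak inequality, see \cite{Ando}. Part (4) is the three lines theorem for Schatten norms \cite[Chapter 2]{Sim}, applied to $\zeta\mapsto X^\zeta Z$ for invertible $X$ and extended by continuity. Part (5) is H\"older's inequality for the spectral measure of $X$ at $v$.

\subsection{The energy game and its Shapley value}

The $p$-energy game has characteristic function $w(S)=\Tr|A_S|^p$. Let $S_t$ be the random subset of $V$ that contains each vertex independently with probability $t$. By Owen's formula \cite{Owen}, the Shapley value of $v$ is
\begin{equation}\label{owen}
\varphi(v)=\int_0^1\E\big[w(S_t\cup\{v\})-w(S_t\setminus\{v\})\big]\,dt.
\end{equation}
We put $\varphi(T)=\sum_{v\in T}\varphi(v)$. Both payoffs are efficient, that is, $\varphi(V)=e(V)=\mathcal E_p(G)$.

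\begin{defi}
The \emph{shares} of a coalition $T\subset V$ are $a=e(T)/\mathcal E_p(G)$ and $b=\varphi(T)/\mathcal E_p(G)$.
\end{defi}

\section{Comparing the two payoffs}

\begin{thm}\label{main}
Let $p\geq1$ not be an even integer. There is $c_p>0$ such that the shares of every coalition in every graph satisfy
\begin{equation}\label{maineq}
c_p\,a^{\alpha_p}\le b\le\frac{2p}{\beta_p}\,a^{\beta_p}.
\end{equation}
Even for bipartite graphs, and whatever positive constants are used, $\alpha_p$ cannot be decreased and, if $p<4$, $\beta_p$ cannot be increased.
\end{thm}

In this section we prove \eqref{maineq}. Optimality is proved in Section 5. The proofs here use only that $A$ is real and symmetric with zero diagonal. Since $w$, $e$ and $\varphi$ are homogeneous in $A$, we may and do assume in this section that $\|A\|_p=1$. Then $a=e(T)$, $b=\varphi(T)$, and $\|A_S\|_p\le1$ for all $S$.

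\subsection{Marginal contributions}

The left inequality below is \cite[Proposition 3.11]{AA} when $p=1$. In that case the right inequality is closely related to the deletion bounds of \cite{ER}.

\begin{lem}\label{marginal}
If $v\in S$, then $e_S(v)\le w(S)-w(S\setminus\{v\})\le2p\,e_S(v)$.
\end{lem}

\begin{proof}
Proposition \ref{jensen} gives $w(S\setminus\{v\})\le e_S(S\setminus\{v\})=w(S)-e_S(v)$. Next, the convex function $X\mapsto\Tr|X|^p$ has the subgradient $Y=p\operatorname{sgn}(A_S)|A_S|^{p-1}$ at $A_S$. Since $A_S-A_{S\setminus\{v\}}=P_{\{v\}}A_S+A_SP_{\{v\}}$, we get
\[w(S)-w(S\setminus\{v\})\le\Tr Y\big(P_{\{v\}}A_S+A_SP_{\{v\}}\big)=2p\,e_S(v).\qedhere\]
\end{proof}

Inserting this in \eqref{owen}, we obtain
\begin{equation}\label{psi}
\psi(T)\le\varphi(T)\le2p\,\psi(T),\quad\text{where}\quad
\psi(T)=\sum_{v\in T}\int_0^1\E\,e_{S_t\cup\{v\}}(v)\,dt=\int_0^1\E\,e_{S_t}(T)\,\frac{dt}t.
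\end{equation}

\begin{rem}\label{half}
It follows that $\varphi(T)\geq w(T)/(2p)$. In particular, for $p=1$ the Shapley value pays every coalition at least half of its worth. Indeed, $e_S(T)\geq w(S\cap T)$ by Proposition \ref{jensen}. Averaging adjacency matrices as in \cite{ER,Ye}, we have $\E A_{S_t\cap T}=t^2A_T$, so $\E\,w(S_t\cap T)\geq t^{2p}w(T)$ by convexity. Now apply \eqref{psi}.
\end{rem}

\subsection{The upper bound}

\begin{prop}\label{upper}
For all $S,T\subset V$ we have $e_S(T)\le e(S\cap T)^{\beta_p}$. Consequently $b\le(2p/\beta_p)\,a^{\beta_p}$.
\end{prop}

\begin{proof}
Let $U=S\cap T$, and note that $\|A_SP_U\|_p=\|P_SAP_U\|_p\le\|AP_U\|_p$. If $p<2$, Proposition \ref{jensen} and H\"older's inequality give
$$e_S(T)\le\Tr(P_UA_S^2P_U)^{p/2}\le\|AP_U\|_p^p\le\big\||A|^{1-p/2}\big\|_{2p/(2-p)}^p\big\||A|^{p/2}P_U\big\|_2^p=e(U)^{p/2}.$$
If $p>2$, the same inequalities, used in the opposite order, give
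$$e_S(T)=\big\||A_S|^{p/2-1}A_SP_U\big\|_2^2\le\|AP_U\|_p^2=\big(\Tr(P_UA^2P_U)^{p/2}\big)^{2/p}\le e(U)^{2/p}.$$
By concavity, $\E\,e_{S_t}(T)\le(ta)^{\beta_p}$, and \eqref{psi} finishes the proof.
\end{proof}

\subsection{Deleting a few random vertices}

We begin with a deterministic estimate. We denote by $X_+$ the positive part of a symmetric matrix. The eigenvalue count in the proof is an instance of the Birman--Schwinger principle.

\begin{lem}\label{positive}
Let $S\subset V$, $D=V\setminus S$ and $R=(A(P_D-P_S)A)_+$. Then $\Tr R^{p/2}\le3^{1+p/2}e(D)$.
\end{lem}

\begin{proof}
For $y>0$, let $n(y)$ be the number of eigenvalues of $R$ larger than $y$, and let $B=A(A^2+yI)^{-1/2}$. The matrix
$$A(P_D-P_S)A-yI=2AP_DA-(A^2+yI)$$
is congruent to $2BP_DB-I$. Hence $n(y)$ is the number of eigenvalues larger than $1/2$ of $BP_DB$, or equivalently of $P_DB^2P_D$. The convex function $f(x)=(4x-1)_+$ is at least $1$ on $[1/2,\infty)$, and $f(\lambda^2/(\lambda^2+y))$ is at most $3$ and vanishes unless $3\lambda^2>y$. By Proposition \ref{jensen},
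$$n(y)\le\Tr f(P_DB^2P_D)\le\Tr P_Df(B^2)\le3\Tr P_D\,\chi_{(y,\infty)}(3A^2),$$
where $\chi$ denotes an indicator function. Multiply by $\frac p2y^{p/2-1}$ and integrate over $y>0$.
\end{proof}

Put $r=p/k$, with $r=\infty$ if $k=0$, so that $2/r+q/p=1$. For a bounded random matrix $Z$, let $\|Z\|_{(r)}=(\E\|Z\|_r^r)^{1/r}$. If $r=\infty$, this means the essential supremum of $\|Z\|_\infty$. The next statement is the key step. It requires no independence.

\begin{prop}\label{key}
Let $0<s\le1$, and let $S$ be a random subset of $V$ with $\mathbb P(v\notin S)\le s$ for every $v$. Let $Z$ be a bounded random matrix with $P_SZ=Z$. Then
$$\big\||A|^{\theta}\,\E Z\big\|_2^2\lesssim\E\big\||A_S|^{\theta}Z\big\|_2^2+s^{q/2+q/p}\,\|Z\|_{(r)}^2.$$
\end{prop}

\begin{proof}
Let $D=V\setminus S$. We first give the deleted vertices weight $s$ rather than $0$, by setting $W=P_S+sP_D$. Then $\E\,W_{vv}^{-1}\le2$ for every $v$. For a random vector $z$, the Cauchy--Schwarz inequality in each coordinate gives
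$$|A\,\E z|^2\le2\,\E\langle z,AWAz\rangle.$$
This says that $\mathcal A\le2\mathcal B$ for the positive operators $\mathcal Az=A^2\,\E z$ and $\mathcal Bz=AWAz$ on the Hilbert space of square integrable random vectors. The expectation is an orthogonal projection which commutes with $A^2$, so $\mathcal A^\theta z=|A|^q\,\E z$. Applying Proposition \ref{facts}(1) and summing over the columns of $Z$, we get
\begin{equation}\label{harmonic}
\big\||A|^\theta\,\E Z\big\|_2^2\le2^\theta\,\E\Tr Z^{\mathsf T}(AWA)^\theta Z.
\end{equation}

Let $R$ be as in Lemma \ref{positive}. Since $W=(1+s)P_S+s(P_D-P_S)$, we have $AWA\le2AP_SA+sR$. By Proposition \ref{facts}(1) and (3),
$$(AWA)^\theta\le(2AP_SA)^\theta+\Gamma,\qquad\|\Gamma\|_{p/q}\le s^{q/2}\big(\Tr R^{p/2}\big)^{q/p},$$
where $\Gamma=(2AP_SA+sR)^\theta-(2AP_SA)^\theta$. Proposition \ref{facts}(2) gives $P_S(AP_SA)^\theta P_S\le|A_S|^q$, and hence
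$$\Tr Z^{\mathsf T}(AP_SA)^\theta Z\le\big\||A_S|^\theta Z\big\|_2^2.$$
Finally, $\E\,e(D)\le s$. So H\"older's inequality, for the trace and then for the expectation, and Lemma \ref{positive} give
$$\E\Tr Z^{\mathsf T}\Gamma Z\le s^{q/2}\big(\E\Tr R^{p/2}\big)^{q/p}\|Z\|_{(r)}^2\lesssim s^{q/2+q/p}\|Z\|_{(r)}^2.$$
Substituting the last three displays in \eqref{harmonic} proves the proposition.
\end{proof}

\subsection{The lower bound}

Fix $T$ and define
$$X(S)=A_S^kP_{S\cap T},\qquad Y(S)=A_S^{k+1}P_{S\cap T},\qquad r'=\frac p{k+1}\in[1,2).$$
Then $e_S(T)=\||A_S|^\theta X(S)\|_2^2$. The entries of $X(S)$ and $Y(S)$ are sums over walks inside $S$. This lets us pass from small coalitions to large ones by polynomial extrapolation. By the Riesz representation theorem there is a polynomial $h$, depending only on $k$, such that
\begin{equation}\label{extrapolate}
f(1)=\int_0^1h(\tau)f(\tau)\,d\tau\quad\text{for all polynomials $f$ of degree at most $k+2$.}
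\end{equation}

\begin{lem}\label{walks}
We have $\|Y(V)\|_{r'}\lesssim b^{1/2}$, and $\|X(S_t)\|_{(r)}\lesssim b^{k/p}$ for $\frac12\le t\le1$. Here $b^0=1$.
\end{lem}

\begin{proof}
By \eqref{psi}, $\int_0^1\E\,e_{S_t}(T)\,dt\le b$. Since $k+1=p/2+1-\theta$, H\"older's inequality gives
$$\|Y(S)\|_{r'}\le\big\||A_S|^{1-\theta}\big\|_{p/(1-\theta)}\big\||A_S|^{p/2}P_T\big\|_2\le e_S(T)^{1/2}.$$
A walk of length $k+1$ has at most $k+2$ vertices, so $\E\,Y(S_\tau)$ is a polynomial in $\tau$ of degree at most $k+2$. Thus \eqref{extrapolate} gives $\|Y(V)\|_{r'}\lesssim\int_0^1\E\,[e_{S_\tau}(T)^{1/2}]\,d\tau\le b^{1/2}$.

The second claim is trivial for $k=0$, so let $k\geq1$. Proposition \ref{jensen} gives
$$\|X(S)\|_r^r=\Tr(P_TA_S^{2k}P_T)^{p/(2k)}\le e_S(T).$$
Let $S'_\tau$ be distributed as $S_\tau$ and independent of $S_t$. For each fixed $S$, \eqref{extrapolate} gives $X(S)=\int_0^1h(\tau)\,\E X(S\cap S'_\tau)\,d\tau$. Since $S_t\cap S'_\tau$ is distributed as $S_{t\tau}$, convexity yields
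\[\E\|X(S_t)\|_r^r\lesssim\int_0^1\E\,e_{S_{t\tau}}(T)\,d\tau\le b/t\le2b.\qedhere\]
\end{proof}

\begin{proof}[Proof of \eqref{maineq}]
The upper bound is Proposition \ref{upper}. For the lower bound we prove $a\lesssim b^{1-\delta}$ for each of the two numbers $\delta$ whose minimum is $\delta_p$.

First, $(1-\theta)/r+\theta/r'=(k+\theta)/p=1/2$. By Proposition \ref{facts}(4) and Lemma \ref{walks},
$$a=\big\||A|^\theta X(V)\big\|_2^2\le\|X(V)\|_r^{2-q}\,\|Y(V)\|_{r'}^q\lesssim b^{(2-q)k/p+q/2}=b^{1-q(2-q)/(2p)}.$$
In particular we may assume $b>0$.

Second, let $0<s\le1/2$. Choose $\tau$ uniformly in $[0,1]$, then choose $S$ with the law of $S_{1-s+s\tau}$, and put $Z=h(\tau)X(S)$. Each vertex is missing from $S$ with probability at most $s$, and $\E Z=X(V)$ by \eqref{extrapolate}. Moreover,
$$\E\big\||A_S|^\theta Z\big\|_2^2\lesssim\frac1s\int_{1-s}^1\E\,e_{S_t}(T)\,dt\le\frac bs,$$
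and $\|Z\|_{(r)}^2\lesssim b^{2k/p}=b^{1-q/p}$ by Lemma \ref{walks}. Proposition \ref{key} now gives
$$a\lesssim b/s+s^{q/2+q/p}\,b^{1-q/p}.$$
Take $s=\frac12b^\delta$ with $\delta=2q/(2p+q(p+2))$. Since $\delta(1+q/2+q/p)=q/p$, both terms are $\lesssim b^{1-\delta}$.
\end{proof}

\section{Individual vertices}

For even $p$ the comparison is linear and holds vertex by vertex. The case $p=2$ of the next statement is \cite[Proposition 4.13]{AA}; see also \cite{DP}.

\begin{prop}
If $p$ is an even integer, then $\frac2p\,e(v)\le\varphi(v)\le\frac p2\,e(v)$ for every vertex $v$.
\end{prop}

\begin{proof}
Here $w(S)$ counts the closed walks of length $p$ inside $S$. The Shapley value divides each walk equally among its distinct vertices. By cyclic symmetry, $e$ divides each walk in proportion to the number of visits. Under either rule, every vertex of the walk receives between $1/p$ and $1/2$.
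\end{proof}

For $p<2$ the ratio at a vertex is controlled by the maximum degree. Examples \ref{smallratio} and \ref{plane} show that both of the following bounds are sharp up to constant factors.

\begin{prop}\label{degree}
Let $1\le p<2$, let $G$ have maximum degree $\Delta$, and let $v$ be a vertex which is not isolated. Then
$$\tfrac12\,\Delta^{p/2-1}\le\frac{\varphi(v)}{e(v)}\le2p\,\Delta^{1-p/2}.$$
\end{prop}

\begin{proof}
Here $\theta=p/2$. If $v$ has degree $d$, then $(A^2)_{vv}=d$ and $(A^4)_{vv}\le d^2\Delta$. So Proposition \ref{facts}(5) gives $d^\theta\Delta^{\theta-1}\le e(v)\le d^\theta$, which for $p=1$ is in \cite{AFJ}. Apply the same bounds inside $S_t\cup\{v\}$, where the degree $d_t\le d$ of $v$ satisfies $\E\,d_t^\theta\geq d^{\theta-1}\E\,d_t=td^\theta$. We obtain $\frac12d^\theta\Delta^{\theta-1}\le\psi(\{v\})\le d^\theta$, and \eqref{psi} concludes the proof.
\end{proof}

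\section{Examples}

We now prove the optimality statements in Theorem \ref{main}. The matrix $A$ is no longer normalized. All graphs in this section are bipartite.

\subsection{Coalitions with a small Shapley value}

We look for a null vector which is present in the whole graph but is destroyed by a few random deletions.

Fix $L\geq1$, numbers $c_1,\dots,c_L\in\{3,5\}$, and integers $M_1\geq\dots\geq M_L\geq1$. Take a rooted tree with levels $0,\dots,L$ in which each vertex at level $l-1$ has $c_l$ children. Call its vertices \emph{nodes}. There are $N_l=c_1\cdots c_l$ nodes at level $l$, with $N_0=1$. For each node at level $l-1$ and each pair of its children, add a class of $M_l$ new vertices, called \emph{links}, adjacent to exactly these three nodes. Then erase the edges of the tree. We call the resulting graph a \emph{gadget}.

Let $H$ be a $d$-regular bipartite graph of girth greater than $2k+4$, with parts $U$ and $U'$ of size $n$. Such graphs exist for every $d$: take the bipartite double cover of a regular graph of large girth \cite{ES}, or a single edge if $d=1$. To form $G$, identify each vertex of $U'$ with the root of its own copy of the gadget, and attach to each $u\in U$ a pendant path with $k$ edges. Let $T$ be the set of far ends of these paths. If $k=0$, then $T=U$.

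\begin{prop}\label{gadget}
Let $K=\sum_{l=0}^LN_l4^{-l}$, and let $\varepsilon=0$ if $k=0$ and $\varepsilon=1$ otherwise. Every $x\in T$ satisfies
\begin{gather}
(d/K)^\theta\lesssim\varepsilon+e(x)\lesssim d^\theta,\label{gadget1}\\
\varphi(x)\lesssim\varepsilon+\frac{d^\theta}{N_L}+d\sum_{l=1}^L\frac1{N_l}\Big(\frac{4^l}{M_l}\Big)^{1-\theta}.\label{gadget2}
\end{gather}
\end{prop}

\begin{proof}
Let $u\in U$ be the other end of the path of $x$, and put $f_S=(|A_S|^q)_{uu}$. If $S$ contains the whole path, then $\one_u=Q_k(A_S)\one_x$, where $Q_0=1$, $Q_1=\lambda$ and $Q_{j+1}=\lambda Q_j-Q_{j-1}$. Since $Q_k$ is monic of degree $k$, we have $\varepsilon+|\lambda|^qQ_k(\lambda)^2\asymp\varepsilon+|\lambda|^p$ on the real line, and therefore
\begin{equation}\label{path}
\varepsilon+f_S\asymp\varepsilon+e_S(x).
\end{equation}
If $S$ contains $x$ but not the whole path, then $k\geq1$ and the component of $x$ is a path, so $e_S(x)\le2^p$.

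\emph{The whole graph.} For $\rho\in U'$, let $\nu_\rho$ be the vector equal to $(-1/2)^l$ on the nodes at level $l$ of the gadget of $\rho$, and to zero elsewhere. These vectors are orthogonal and $|\nu_\rho|^2=K$. The entries of $\nu_\rho$ at the three neighbours of a link add up to zero, so $A\nu_\rho$ is the indicator of the neighbours of $\rho$ in $U$. Let $B$ be the $U\times U'$ biadjacency matrix of $H$, padded with zeros. Then
$$A^2\geq K^{-1}\sum_\rho(A\nu_\rho)(A\nu_\rho)^{\mathsf T}=K^{-1}BB^{\mathsf T}.$$
We have $(BB^{\mathsf T})_{uu}=d$, and $((BB^{\mathsf T})^2)_{uu}\le2d^2$ because $H$ has no $4$-cycles. Proposition \ref{facts}(1) and (5) give $\frac12(d/K)^\theta\le f_V\le(d+1)^\theta$. With \eqref{path}, this proves \eqref{gadget1}.

\emph{An induced subgraph.} Suppose that $u\in S$. We use a Coulson-type formula, compare \cite{ALR}:
$$f_S=\frac{\sin\pi\theta}\pi\int_0^\infty y^{\theta-1}\ell(y)\,dy,\qquad
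\ell(y)=\Big(\frac{A_S^2}{A_S^2+yI}\Big)_{uu}=\min_z\Big\{|z|^2+\frac{|A_S(\one_u-z)|^2}y\Big\}.$$
Both identities follow by diagonalizing $A_S$. Consider the roots $\rho\in S$ adjacent to $u$. Call $\rho$ \emph{intact} if all nodes of its gadget are in $S$, and \emph{damaged} otherwise. Let $m$ be the number of intact roots. For a damaged root, let $\kappa_\rho$ be the least value of $|z_\rho|^2$ over vectors $z_\rho$ which are supported on the links of its gadget and satisfy $A_Sz_\rho=\one_\rho$. Put $\kappa_\rho=\infty$ if there is no such vector.

Take $z$ to be the sum of the minimizing $z_\rho$ over the damaged roots with $\kappa_\rho<1/y$. This gives $\ell(y)\le(\varepsilon+m)/y+\sum_{\rho\text{ damaged}}\min\{\kappa_\rho,1/y\}$. Since also $\ell(y)\le1$,
$$\ell(y)\le\min\{1,(\varepsilon+m)/y\}+\sum_{\rho\text{ damaged}}\min\{1,\kappa_\rho,1/y\}.$$
Integrating, we get
\begin{equation}\label{fS}
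f_S\lesssim\varepsilon+m^\theta+\sum_{\rho\text{ damaged}}\min\{1,\kappa_\rho\}^{1-\theta}.
\end{equation}
The right side depends only on the part of $S$ inside the gadgets. By the first paragraph of the proof, it also bounds $e_S(x)$ up to a constant factor, for every $S$ containing $x$.

\emph{A random subgraph.} Let $S=S_t\cup\{x\}$. We have $\E\,m^\theta\le(d\,t^{N_L})^\theta$, and the integral of this over $t$ is $\lesssim d^\theta/N_L$.

Now fix a root $\rho$ adjacent to $u$, and condition on which nodes lie in $S$. Suppose that $\rho$ is damaged, and let $l\geq1$ be the first level with a missing node. Choose a branch $\rho=v_0,v_1,\dots,v_l$ of the tree with $v_l\notin S$, and two siblings $v_i',v_i''$ of each $v_i$, $1\le i\le l$. Then
$$(\one_{v_{i-1}}+\one_{v_i}+\one_{v_i'})+(\one_{v_{i-1}}+\one_{v_i}+\one_{v_i''})-(\one_{v_{i-1}}+\one_{v_i'}+\one_{v_i''})=\one_{v_{i-1}}+2\,\one_{v_i}.$$
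Multiply by $(-2)^{i-1}$ and sum over $i$. The right side telescopes to $\one_\rho-(-2)^l\one_{v_l}$, whose image under $P_S$ is $\one_\rho$. Each bracket on the left is the column of $A$ shared by a class of $M_i$ links. Let $Z_{i1},Z_{i2},Z_{i3}$ count the members of these three classes in $S$. Spreading each coefficient evenly over those members shows that $\kappa_\rho\le\sum_{i,j}4^{i-1}/Z_{ij}$. Hence, even when some $Z_{ij}$ vanishes,
$$\min\{1,\kappa_\rho\}\le\sum_{i=1}^l\sum_{j=1}^3\frac{2\cdot4^{i-1}}{Z_{ij}+1}.$$
The variable $Z_{ij}$ is binomial with parameters $M_i$ and $t$, so $\E(Z_{ij}+1)^{-1}\le1/(tM_i)\le1/(tM_l)$. By concavity, the conditional expectation of $\min\{1,\kappa_\rho\}^{1-\theta}$ is $\lesssim(4^l/(tM_l))^{1-\theta}$.

The first incomplete level equals $l$ with probability at most $t^{N_{l-1}}$, and $\int_0^1t^{N_{l-1}+\theta-1}dt\le5/N_l$. Summing over $l$ and over the $d$ roots, \eqref{fS} and \eqref{psi} give \eqref{gadget2}.
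\end{proof}

\begin{thm}\label{sharplower}
Let $p\geq1$ not be an even integer. There is a sequence of bipartite graphs and coalitions with $0<a\to0$ such that $b\lesssim a^{\alpha_p}$ if $q(p+2)\neq4$, and $b\lesssim a^{\alpha_p}\log^3(1/a)$ if $q(p+2)=4$.
\end{thm}

\begin{proof}
Let $L$ be large and put $\omega_l=100\,(10+\min\{l,L-l\})^{-2}$. Choose $c_{l+1}=3$ if $N_l\geq4^l\omega_l$, and $c_{l+1}=5$ otherwise. Consecutive $\omega_l$ differ by a factor of at most $1.21$, so by induction $\frac12\le N_l/(4^l\omega_l)\le2$. In particular $K\asymp1$ and $N_L\asymp4^L$. Set
$$\gamma=\Big(1+\frac2p\Big)(1-\theta),\qquad\eta=\min\{1,\gamma\},\qquad d=\big\lceil4^{\eta L/\theta}\big\rceil,\qquad M_l=\big\lceil d\,4^{L+2(L-l)/p}\big\rceil.$$
Note that $\gamma=1$ exactly when $q(p+2)=4$. Let $\Lambda=L^3$ in that case and $\Lambda=1$ otherwise. Since $\omega_l^{-1}\lesssim(1+\min\{l,L-l\})^2$,
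$$d\sum_{l=1}^L\frac1{N_l}\Big(\frac{4^l}{M_l}\Big)^{1-\theta}\lesssim d^\theta\sum_{l=1}^L\omega_l^{-1}4^{-l-\gamma(L-l)}\lesssim\Lambda\,d^\theta4^{-\eta L}.$$
So Proposition \ref{gadget} gives $e(T)\asymp n4^{\eta L}$ and $\varphi(T)\lesssim n\Lambda$ for large $L$.

We claim that $\mathcal E_p(G)\asymp nM_1^{p/2}$. For the lower bound, the roots together with one class of $M_1$ links for each root induce $n$ disjoint stars with $M_1$ leaves. For the upper bound we split the edges into three groups and use the triangle inequality for $\|\cdot\|_p$.

The paths have total $p$-energy $\lesssim n$. In $H$, every closed walk of length $2k+2$ spans a tree, so at most $(4d)^{k+1}$ such walks start at each vertex. H\"older's inequality then gives $\mathcal E_p(H)\le2n(4d)^{p/2}\lesssim nM_1^{p/2}$. Finally, let $F$ be the link--node incidence matrix of a gadget. Each row has three ones, so $F^{\mathsf T}F$ is at most three times the diagonal matrix of node degrees. These degrees are at most $14M_l$ at level $l\geq1$, and at most $10M_1$ at the root. As $M_l^{p/2}\asymp4^{-l}M_1^{p/2}$, a gadget has $p$-energy
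$$2\Tr(F^{\mathsf T}F)^{p/2}\lesssim\sum_{l=1}^LN_lM_l^{p/2}\lesssim KM_1^{p/2}.$$
This proves the claim.

Hence $\mathcal E_p(G)\asymp n4^{\sigma L}$ with $\sigma=\eta p/q+1+p/2$, and
$$a\asymp4^{-(\sigma-\eta)L},\qquad b\lesssim\Lambda\,4^{-\sigma L}.$$
The quotient $\eta/\sigma$ is increasing in $\eta$. It equals $2q/(2p+q(p+2))$ at $\eta=1$, and $q(2-q)/(2p)$ at $\eta=\gamma$. Thus $\eta/\sigma=\delta_p$ and $b\lesssim\Lambda\,a^{\alpha_p}$.
\end{proof}

\begin{exa}
For $p=1$ a single pendant vertex is already extremal. Take the tree of the last proof, $H$ a single edge, and $M_l=4^{3L-2l}$. The same estimates give $e(x)\asymp1$, $\varphi(x)\lesssim4^{-L}$ and $\mathcal E_1(G)\asymp8^L$. So $a\asymp2^{-3L}$ and $b\lesssim2^{-5L}$.
\end{exa}

\begin{exa}\label{smallratio}
Let $1\le p<2$. Take $H$ a single edge, $c_l=3$ and $M_l=L$ for all $l$. Then $K\le4$, $\Delta\asymp L$ and $4^{1-\theta}\le2$. Proposition \ref{gadget} gives $\varphi(x)/e(x)\lesssim\Delta^{p/2-1}$, which matches the lower bound in Proposition \ref{degree}.
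\end{exa}

\subsection{Coalitions with a large Shapley value}

\begin{exa}[$1\le p<2$]\label{plane}
Take a projective plane of order $m$, with $n=m^2+m+1$ points. The graph has three copies of each point and one vertex for each line, adjacent to all copies of the points on that line. For each point $i$ it has one more vertex $x_i$, adjacent to the three copies of $i$. Let $T$ consist of the vertices $x_i$.

Let $F$ be the line--point incidence matrix stacked on top of the identity. Then $F^{\mathsf T}F=(m+1)I+J$, where $J$ is the all-ones matrix. The block of $A^2$ indexed by the lines and $T$ is $3FF^{\mathsf T}$, and $(FF^{\mathsf T})^{p/2}=F(F^{\mathsf T}F)^{p/2-1}F^{\mathsf T}$. Hence
$$e(T)=3^{p/2}\Tr(F^{\mathsf T}F)^{p/2-1}\asymp nm^{p/2-1},\qquad\mathcal E_p(G)=2\Tr(3F^{\mathsf T}F)^{p/2}\asymp nm^{p/2}.$$

Given $S$, consider the functions on the points which vanish at every point with no copy in $S$, vanish at every $i$ with $x_i\in S$, and add up to zero along every line in $S$. Let $\Pi$ be the orthogonal projection onto this space. For $S=S_t$, counting equations gives
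$$\E\Tr\Pi\geq n\big(1-(1-t)^3-2t\big)\geq n(t-3t^2).$$
Suppose that $\Pi_{ii}>0$, and let $S'=S\cup\{x_i\}$. Place each nonzero value of the function $\Pi\one_i$ on one copy in $S$ of the corresponding point. The resulting vector $\nu$ satisfies $|\nu|^2=\Pi_{ii}$ and $A_{S'}\nu=\Pi_{ii}\one_{x_i}$. Therefore $A_{S'}^2\geq\Pi_{ii}P_{\{x_i\}}$, and Proposition \ref{facts}(1) gives $e_{S'}(x_i)\geq\Pi_{ii}^{p/2}\geq\Pi_{ii}$. By \eqref{psi},
$$\varphi(T)\geq n\int_0^{1/3}(t-3t^2)\,dt=\frac n{54}.$$
Thus $a\asymp1/m$ and $b\gtrsim a^{p/2}$. Since $\Delta=3(m+1)$, some $x_i$ also satisfies $\varphi(x_i)/e(x_i)\gtrsim\Delta^{1-p/2}$, which matches the upper bound in Proposition \ref{degree}.
\end{exa}

\begin{rem}
In this example $T$ is an independent set, so the proof of Lemma \ref{marginal} gives $w(V)-w(V\setminus T)\le2p\,e(T)$. For large $m$ this is smaller than $\varphi(T)$, that is, $\varphi(V\setminus T)<w(V\setminus T)$. So for $p=1$ the factor $1/2$ in Remark \ref{half} cannot be raised to the value $1$ proposed in \cite[Conjecture 3.10]{AA}.
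\end{rem}

\begin{exa}[$2<p<4$]\label{affine}
Here $\theta=p/2-1$. In an affine plane of order $m=2^j$, let $\mathcal L_1$ and $\mathcal L_2$ be disjoint sets of lines, each made up of $m/2$ parallel classes. The vertices of the graph are the points, the lines of $\mathcal L_1$, and $M$ copies of each line of $\mathcal L_2$. Adjacency is incidence, and $T=\mathcal L_1$.

Let $g_x$ be the indicator of the points on the line $x$. Functions of mean zero which are constant along the lines of one parallel class are orthogonal to those of any other class. Hence
$$Q_i:=\sum_{x\in\mathcal L_i}g_xg_x^{\mathsf T}=m\,\Pi_i+\frac{m^2}2\,\Pi_0\qquad(i=1,2),$$
where $\Pi_0$ projects onto the constants, $\Pi_1$ and $\Pi_2$ are projections of rank $m(m-1)/2$, and the three ranges are orthogonal. The block of $A^2$ indexed by the points is $Q=Q_1+MQ_2$. So
$$e(T)=\Tr Q_1Q^\theta\asymp m^{2+p/2}+m^pM^\theta,\qquad\mathcal E_p(G)=2\Tr Q^{p/2}\asymp m^{2+p/2}M^{p/2}.$$
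As $p<4$, we may take $m$ so large in terms of $M$ that $a\asymp M^{-p/2}$.

Let $P$ be the projection onto the points in $S_t$, and let $\widetilde Q=\sum g_yg_y^{\mathsf T}$, the sum being over the copies $y\in S_t$ of lines of $\mathcal L_2$. These two random matrices are independent. For $x\in T$, the point block of $A_{S_t\cup\{x\}}^2$ is at least $P\widetilde QP$. By Proposition \ref{facts}(1) and (2),
$$e_{S_t\cup\{x\}}(x)\geq\langle Pg_x,(P\widetilde QP)^\theta Pg_x\rangle\geq\langle Pg_x,\widetilde Q^\theta Pg_x\rangle.$$
We sum over $x\in T$ and use $\E\,PQ_1P=t^2Q_1+t(1-t)\frac m2I$. This gives
$$\sum_{x\in T}\E\,e_{S_t\cup\{x\}}(x)\geq t(1-t)\frac m2\,\E\Tr\widetilde Q^\theta.$$
Since $\Pi_2\widetilde Q\Pi_2\le Mm\,I$, interlacing gives $\Tr\widetilde Q^\theta\geq\Tr(\Pi_2\widetilde Q\Pi_2)^\theta\geq(Mm)^{\theta-1}\Tr\Pi_2\widetilde Q$. The last expression has expectation $t(Mm)^\theta m(m-1)/2$. By \eqref{psi}, $\varphi(T)\gtrsim m^3(Mm)^\theta$, and so $b\gtrsim1/M\asymp a^{2/p}$.
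\end{exa}

Theorem \ref{sharplower}, Example \ref{plane} with $m\to\infty$, and Example \ref{affine} with $M\to\infty$ complete the proof of Theorem \ref{main}.

\begin{exa}[Signed graphs]
Inequality \eqref{maineq} also holds when edges have weights $\pm1$, and then $\beta_p$ is optimal for every non-even $p>2$. Join a new vertex $x$ to the two vertices on the small side of $K_{2,M}$, with opposite signs, and let $T=\{x\}$. Then $A^2\one_x=2\,\one_x$ and $\mathcal E_p\asymp M^{p/2}$, so $a\asymp M^{-p/2}$. Suppose that $S$ contains $x$, exactly one neighbour of $x$, and $j$ other vertices. Then $x$ is a leaf of a star and $e_S(x)=(j+1)^{p/2-1}$. By \eqref{psi}, $\varphi(x)\gtrsim M^{p/2-1}$, and so $b\gtrsim1/M\asymp a^{2/p}$.
\end{exa}

\section{Conclusions and further questions}

The Shapley value and the vertex energy bound each other, uniformly over all graphs and coalitions. For the classical energy, \eqref{intro1} is sharp on both sides up to constant factors. For non-even $p$ we have found the optimal lower exponent in all cases, and the optimal upper exponent when $p<4$.

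The main question left open is the upper exponent for ordinary graphs and non-even $p>4$. By the last example, any improvement on $2/p$ must use that the entries of $A$ are nonnegative. A second question concerns the transition points $q(p+2)=4$, the first two of which are $p=\sqrt5-1$ and $p=2\sqrt2$. There our lower bound and our construction differ by a factor $\log^3(1/a)$, and we do not know the right power of the logarithm. Finally, we do not know the largest constant that can replace $1/2$ in Remark \ref{half} when $p=1$.

\end{document}
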